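# Optimal Cubic Rates for Nonsmooth Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the loss has a max structure and the regularizer has a simple proximal operator, smoothing with continuation converges at the rate $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex problems. Better exponents are known only in special geometries. In this paper, we improve the rates to $O(1/T^3)$ and $O(1/T^{3/2})$ for the whole class, where $T$ counts batch products with the data. The dual set, its norm and its prox-function are arbitrary, and the regularizer is used only through its values and proximal operator. The constants depend on a Gaussian average of the data, and carry no further factor in the dimension or accuracy. We also prove matching lower bounds for randomized algorithms, so both rates are optimal up to absolute constants.

## 1 Introduction

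Many learning models are trained by minimizing a nonsmooth loss plus a nonsmooth regularizer. Subgradient methods apply to all of them, but converge slowly. Nesterov (2005) showed that a loss defined by an explicit maximization can be smoothed and then minimized by an accelerated method. Zheng, Zhang, and Kwok (2016) reduced the smoothing parameter in stages. Their CNS algorithm attains $O(1/T^2)$ on strongly convex problems and $O(1/T)$ on general convex problems.

Later work improved the dependence on the number of samples (Allen-Zhu and Hazan 2016; Allen-Zhu 2017), but not these exponents. They cannot be improved in terms of the operator norm of the data alone (Ouyang and Xu 2021), or when the losses are only known to be Lipschitz (Woodworth and Srebro 2016).

However, the usual normalizations bound more than the operator norm. Karmarkar, O'Carroll, and Sidford (2025; 2026) used this to solve certain matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Their methods are specific to Euclidean balls and simplices, and treat any regularizer as an explicit function that can be optimized at no charge.

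In this paper, we obtain the faster exponents for every problem covered by CNS. The proposed algorithm sketches the data with a Gaussian matrix. It localizes a dual solution by volume in the directions that the sketch sees, and by the prox-function in the others. The results go beyond earlier work in three ways.

1. They hold for every dual norm. For maximum-eigenvalue losses, they give what is to our knowledge the first $o(1/\epsilon)$ bound with only logarithmic dependence on the matrix size.
2. The number of proximal steps on the regularizer improves as well. This appears to be new even for the hinge loss.
3. They match, up to absolute constants, a new lower bound for randomized algorithms.

These are bounds on oracle calls. The computation between calls is heavier than in CNS, and we make no claim about running time.

**Notation.** $\|\cdot\|_2$ is the Euclidean norm, $\|\cdot\|$ is an arbitrary norm on the dual variable, and $\|\cdot\|_*$ is its dual norm. The letter $g$ denotes a standard Gaussian vector, and $w(C)=\mathbb E\max_{v\in C}\langle g,v\rangle$ is the Gaussian width of a compact set $C$. In the formal statements, $O(\cdot)$ hides only absolute constants.

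## 2 Related Work

Consider a function of the form $\max_{u\in U}[\langle Ax,u\rangle-Q(u)]$. Let $\Omega$ be 1-strongly convex on $U$, with values in $[0,D]$. Subtracting $\gamma\Omega(u)$ inside the maximum changes the function by at most $\gamma D$ and makes its gradient $\|A\|^2/\gamma$-Lipschitz, where $\|A\|=\max_{\|x\|_2\le1}\|Ax\|_*$ (Nesterov 2005). With tuned parameters and a batch accelerated solver, CNS has errors of order

$$
\frac{\|A\|^2D}{\mu T^2}\qquad\text{and}\qquad\frac{\|A\|\sqrt D\,R}{T}. \tag{1}
$$

Here $\mu$ is the strong convexity parameter, and $R$ bounds the distance to a solution.

The closest results are for matrix games. For composite games on two Euclidean unit balls, $O((\|A\|_F/\epsilon)^{2/3})$ products suffice (Karmarkar, O'Carroll, and Sidford 2025). For ball–simplex and simplex–simplex games, $\tilde O(\epsilon^{-2/3})$ products suffice (Karmarkar, O'Carroll, and Sidford 2026). These algorithms are deterministic. Lower bounds that match up to logarithms are due to Kornowski and Shamir (2024) for deterministic algorithms and Wu and Fang (2026) for randomized ones. Liu et al. (2023) obtained analogous results for quadratics.

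We build on several existing ideas.

- The outer scheme is a level method (Lemaréchal, Nemirovskii, and Nesterov 1995).
- The primal update is the hybrid proximal extragradient step of Solodov and Svaiter (1999).
- Our dual center is a relative of the weighted centroids that Bubeck et al. (2020) use to chase nested convex sets.
- The idea that a well-chosen center can beat accelerated rates on a small, explicitly known domain comes from work on mismatched geometry, such as Loginov et al. (2026).
- Sketches controlled by Gaussian width were used in optimization by Pilanci and Wainwright (2016).

The difficulty here is that the relevant domain, $A^\top U$, is unknown.

## 3 Continuation with Sketching

Consider the problem

$$
\min_{x\in\mathbb R^d}P(x)\equiv\frac1n\sum_{i=1}^n\Big(\hat f_i(x)+\max_{u_i\in\mathcal U}[\langle A_ix,u_i\rangle-Q_i(u_i)]\Big)+r(x). \tag{2}
$$

**Assumption 1.**

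- The set $\mathcal U\subset\mathbb R^p$ is compact and convex, and each $Q_i$ is continuous and convex.
- A continuous function $\omega:\mathcal U\to[0,D_u]$ is $\zeta$-strongly convex for some norm $\|\cdot\|$.
- The function $\hat f=\frac1n\sum_i\hat f_i$ is convex with $\hat L$-Lipschitz gradient.
- The regularizer $r$ is proper, closed and convex, and $P$ has a minimizer $x^*$.

Write $P^*=P(x^*)$ and $D=D_u/\zeta>0$. We measure the data by a known number $\Lambda>0$ satisfying

$$
\Lambda^2\ \ge\ \frac1n\sum_{i=1}^n\mathbb E\|A_ig\|_*^2. \tag{3}
$$

This does not restrict the problem class. Since $A_i$ has rank at most $p$, we have $\mathbb E\|A_ig\|_*^2\le p\|A_i\|^2$, with equality when $p=1$. Section 4 gives cases in which $p$ can be replaced by a logarithm.

We stack the samples. For $u=(u_1,\dots,u_n)\in U=\mathcal U^n$, let

$$
Ax=\tfrac1n(A_1x,\dots,A_nx),\qquad Q(u)=\tfrac1n\sum_iQ_i(u_i),
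$$

$$
\Omega(u)=\tfrac1{n\zeta}\sum_i\omega(u_i),\qquad \|u\|^2=\tfrac1n\sum_i\|u_i\|^2 .
$$

Then $\Omega$ is 1-strongly convex with values in $[0,D]$, and $\mathbb E\|Ag\|_*\le\Lambda$. With $h=\hat f+r$,

$$
P(x)=\max_{u\in U}L(x,u),\qquad L(x,u)=h(x)+\langle Ax,u\rangle-Q(u).
$$

A *pass* is one product with $A$ or $A^\top$. A batch iteration of CNS uses two passes. The objects $U$, $Q$ and $\Omega$ are known, and computations that involve only them and stored vectors are exact and not counted. Calls to $\hat f$ and $r$ are counted separately in Proposition 1.

Each stage uses a sketch of some size $N$. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{d\times N}$, compute $A\Xi$ in $N$ passes, and set

$$
M=\frac{\sqrt N}{\Lambda\sqrt D}(A\Xi)^\top,\qquad \|u\|_M^2=\|Mu\|_2^2+\frac ND\|u\|^2. \tag{4}
$$

The following lemma shows that this known norm controls the unknown operator $A^\top$. All proofs are in the Appendix.

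**Lemma 1.** *If $N\ge64$, then with probability at least $1/2$,*

$$
w(MU)\le6N\qquad\text{and}\qquad\|A^\top u\|_2\le\frac{4\Lambda\sqrt D}{N}\|u\|_M\quad\text{for all }u\in\mathbb R^{np}. \tag{5}
$$

Next, we define the center of a nonempty compact convex set $K\subseteq U$. For $y\in\mathbb R^N$, let

$$
F_K(y)=\min_{u\in K}\Big[\frac12\|y-Mu\|_2^2+\frac ND\Omega(u)\Big], \tag{6}
$$

and let $u_K(y)$ be the unique minimizer. Let $\pi_K$ be the probability density proportional to $e^{-F_K}$. The *size* and *center* of $K$ are

$$
Z(K)=(2\pi)^{-N/2}\int e^{-F_K(y)}\,dy,\qquad c(K)=\mathbb E_{y\sim\pi_K}\,u_K(y).
$$

Neither requires a pass. The key property is that a cut far from the center removes a fixed fraction of the size, whatever the norm.

**Lemma 2.** *We have $e^{-N}\le Z(K)\le e^{w(MU)}$. Moreover, let $K'\subseteq K$ be nonempty, compact and convex, with $\|u-c(K)\|_M\ge6$ for all $u\in K'$. Then $Z(K')\le\frac34Z(K)$.*

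Algorithm 1 shows one stage. Each iteration makes a proximal step against the current center. If a nearby dual point shows that the resulting $x$ has objective at least the target level $\theta$, the primal iterate $z$ is updated. Otherwise, $x$ provides a cut to which Lemma 2 applies.

> **Algorithm 1.** $\mathrm{Stage}(\tilde x,z,R,\Delta)$.
>
> 1. Set $N=\max\{64,\lceil(102R\Lambda\sqrt D/\Delta)^{2/3}\rceil\}$, $\eta=3R^2/(N\Delta)$ and $\delta=24\Lambda\sqrt D/N$.
> 2. Set $\theta=P(\tilde x)-\Delta/3$ and $K=U$. Draw a fresh sketch $M$.
> 3. Let $\bar u=c(K)$. Find $x$ and $\xi\in\partial h(x)$ such that
> $$\|x-z+\eta(\xi+A^\top\bar u)\|_2\le\tfrac12\|x-z\|_2. \tag{7}$$
> 4. Compute $Ax$ and $h(x)$. Let $H=\{u\in U:L(x,u)\ge\theta\}$.
> 5. *Primal step.* If some $u\in H$ has $\|u-\bar u\|_M\le6$:
>    - if $\|A^\top(u-\bar u)\|_2>\delta$, **fail**;
>    - set $z\leftarrow z-\eta(\xi+A^\top u)$;
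>    - if this is the $N$th primal step, **return** $\tilde x$.
> 6. *Cut.* Otherwise:
>    - store $x$ and set $K\leftarrow K\cap H$;
>    - if $K=\emptyset$, find convex weights $\lambda_j$ on the stored points with $\max_{u\in U}\sum_j\lambda_jL(x_j,u)<\theta$, and **return** $\sum_j\lambda_jx_j$;
>    - if $25N$ cuts have been made, **fail**.
> 7. Go to step 3.

**Lemma 3.** *Suppose that $P(\tilde x)-P^*\le\Delta$ and $\|z-x^*\|_2\le R$. Algorithm 1 uses at most $26N$ iterations and $80N$ passes, and fails with probability at most $1/2$. Whenever it does not fail, its output $x^+$ satisfies $P(x^+)-P^*\le\frac23\Delta$.*

**Proposition 1.** *If $\hat L=0$, condition (7) can be met with one proximal step on $r$. In general, it can be met with $O(\sqrt\kappa\log(2\kappa))$ proximal steps and gradients of $\hat f$, where $\kappa=1+\eta\hat L$.*

### 3.1 Strongly Convex Objectives

**Assumption 2.** $P$ is $\mu$-strongly convex.

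The strong convexity may come from any part of (2). Algorithm 2 shows the full procedure. A failed stage is detected and repeated, so randomness affects only the cost of a stage.

> **Algorithm 2.** Continuation with sketching.
>
> **Input:** $\tilde x_0\in\operatorname{dom}r$ and a positive $\Delta_1\ge P(\tilde x_0)-P^*$.
>
> For $s=1,2,\dots$:
> 1. Option I (strongly convex): $z_s=\tilde x_{s-1}$ and $R_s=\sqrt{2\Delta_s/\mu}$.
>    Option II (general convex): $z_s=\tilde x_0$ and $R_s=R$.
> 2. Run $\mathrm{Stage}(\tilde x_{s-1},z_s,R_s,\Delta_s)$ until it does not fail, and call the output $\tilde x_s$.
> 3. Set $\Delta_{s+1}=\frac23\Delta_s$.

Let $\hat x_T$ be the latest $\tilde x_s$ available after $T$ passes.

**Theorem 1.** *Under Assumptions 1 and 2, Option I satisfies*

$$
\mathbb EP(\hat x_T)-P^*\le O\Big(\frac{\Delta_1}{T^4}\Big)+O\Big(\frac{\Lambda^2D_u}{\zeta\mu T^3}\Big).
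$$

*For $\epsilon\le\Delta_1/2$, it finds an $\epsilon$-accurate solution in an expected $O\big(\log(\Delta_1/\epsilon)+(\Lambda^2D/(\mu\epsilon))^{1/3}\big)$ passes.*

Theorem 2 of Zheng, Zhang, and Kwok (2016) also has a first term of order $1/T^4$, but its leading term is $O(1/T^2)$. Our leading term is smaller than that in (1) once $T$ exceeds a constant multiple of $\Lambda^2/\|A\|^2$.

Under Option I, Proposition 1 applies with $\kappa=1+6\hat L/(\mu N)$. Hence the rate remains $1/T^3$ when all proximal steps and gradients of $\hat f$ are counted in $T$. Each iteration needs only $O(1)$ of them once $N\ge\hat L/\mu$.

### 3.2 General Convex Objectives

We now drop Assumption 2. No quadratic term needs to be added to the objective.

**Theorem 2.** *Under Assumption 1, if $\|\tilde x_0-x^*\|_2\le R$, Option II satisfies*

$$
\mathbb EP(\hat x_T)-P^*\le O\Big(\frac{\Delta_1}{T^4}\Big)+O\Big(\frac{\Lambda R\sqrt{D_u/\zeta}}{T^{3/2}}\Big).
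$$

*For $\epsilon\le\Delta_1/2$, it finds an $\epsilon$-accurate solution in an expected $O\big(\log(\Delta_1/\epsilon)+(\Lambda\sqrt DR/\epsilon)^{2/3}\big)$ passes.*

When $\hat L=0$, the same bound holds for the proximal steps. When $\hat L>0$, a stage makes $O(N+\sqrt{N\hat LR^2/\Delta})$ calls to $\hat f$ and $r$, up to a logarithmic factor. For fixed problem constants, these total $O(\epsilon^{-5/6}\log(1/\epsilon))$. This is more than the number of passes, but still improves on the $O(1/\epsilon)$ calls of CNS.

### 3.3 Optimality

The leading terms cannot be reduced, even for regression with the absolute loss $|a_i^\top x-b_i|$. In this case $\mathcal U=[-1,1]$, $D=1/2$, and (3) reads $\frac1n\sum_i\|a_i\|_2^2\le\Lambda^2$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $\Lambda,R,\mu>0$. Consider any randomized algorithm that knows everything except the features $a_i$, accesses them through at most $T$ passes, and outputs $\hat x$. There are absolute-loss problems satisfying (3), with $n,d=O(T)$, such that:*

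1. *for $r=\frac\mu2\|\cdot\|_2^2$, we have $\mathbb EP(\hat x)-P^*\ge c\Lambda^2/(\mu T^3)$;*
2. *for $r=0$, we have $\|x^*\|_2\le R$ and $\mathbb EP(\hat x)-P^*\ge c\Lambda R/T^{3/2}$.*

Table 1 summarizes the results.

**Table 1.** Leading error terms after $T$ passes.

| strongly convex | batch CNS | proposed | lower bound |
|---|---|---|---|
| yes | $\lVert A\rVert^2D/(\mu T^2)$ | $\Lambda^2D/(\mu T^3)$ | $\Lambda^2D/(\mu T^3)$ |
| no | $\lVert A\rVert\sqrt DR/T$ | $\Lambda\sqrt DR/T^{3/2}$ | $\Lambda\sqrt DR/T^{3/2}$ |

Stochastic solvers read individual samples, so Theorem 3 does not apply to them. Accelerated variance-reduced methods have the smaller exponents 2 and 1, but a better dependence on $n$. They can use fewer per-sample products at moderate accuracy.

## 4 Examples

The bounds depend on the data only through $\Lambda^2D$. Each estimate below allows any regularizer $r$ and any convex $Q_i$ in Assumption 1.

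1. **Hinge and absolute losses.** With $\omega(u)=u^2/2$, we can take $\Lambda^2D=\frac1{2n}\sum_i\|a_i\|_2^2$. For normalized features, the rates are $O(1/(\mu T^3))$ with the elastic-net regularizer and $O(R/T^{3/2})$ with the $\ell_1$ regularizer. They do not depend on $n$ or $d$, and $T$ also bounds the number of proximal steps.

2. **Maximum of $p\ge2$ affine functions.** Suppose all slopes have Euclidean norm at most $G$. With the entropy on the simplex, $D=\log p$ and $\Lambda^2=O(G^2\log p)$. The leading term in the number of passes is $O((GR\log p/\epsilon)^{2/3})$. Taking $n=1$ and a ball constraint gives the ball player's problem in a ball–simplex game, now without factors of $\log d$ or $\log(1/\epsilon)$.

3. **Maximum eigenvalue.** Let the loss be $\lambda_{\max}(B_0+\sum_kx_kB_k)$, with symmetric $m\times m$ matrices and $m\ge2$, and let $v=\|\sum_{k\ge1}B_k^2\|_{\rm op}$. The von Neumann entropy and the trace norm give $D=\log m$. The Gaussian matrix series bound (Tropp 2015) gives $\Lambda^2=O(v\log m)$. The leading term is thus $O((R\sqrt v\log m/\epsilon)^{2/3})$ passes. The Euclidean game bound would involve $\|A\|_F^2=\operatorname{tr}\sum_{k\ge1}B_k^2$, which can be as large as $mv$.

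## 5 Conclusion

We improved the rates for nonsmooth regularized risk minimization to $O(1/T^3)$ on strongly convex problems and $O(1/T^{3/2})$ on general convex problems. A single algorithm and a single Gaussian parameter cover every dual geometry, and the number of passes is optimal up to an absolute constant. It remains open whether these rates can be attained with iterations as cheap as those of CNS.

## Appendix: Proofs

The upper bounds use four standard results.

- **(F1)** (Gordon 1988, with Gaussian concentration.) Let $S$ be a nonempty closed subset of the unit sphere of $\mathbb R^d$, and let $t>0$. With probability at least $1-e^{-t^2/2}$, we have $\min_{v\in S}\|\Xi^\top v\|_2\ge\sqrt{N-1}-w(S)-t$.
- **(F2)** (The Wills functional bound; McMullen 1991; Vitale 1996.) For compact convex $C\subset\mathbb R^N$, we have $(2\pi)^{-N/2}\int e^{-\operatorname{dist}(y,C)^2/2}dy\le e^{w(C)}$.
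- **(F3)** (Grünbaum's inequality; Lovász and Vempala 2007.) Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$.
- **(F4)** (Prékopa–Leindler.) If nonnegative measurable functions satisfy $f_3(\frac{y+y'}2)^2\ge f_1(y)f_2(y')$ for all $y,y'$, then $(\int f_3)^2\ge\int f_1\int f_2$.

### Proof of Lemma 1

Let $u^c$ minimize $\Omega$ on $U$. Strong convexity gives $\|u-u^c\|\le\sqrt{2D}$ on $U$. Gaussian width is translation invariant, so with $g\in\mathbb R^N$,

$$
w(MU)\le\frac{\sqrt{2N}}\Lambda\,\mathbb E_g\|A\Xi g\|_* .
$$

Given $g$, the vector $\Xi g$ is $\|g\|_2$ times a standard Gaussian vector. Thus $\mathbb E_\Xi w(MU)\le\sqrt2N$. By Markov's inequality, the first part of (5) fails with probability less than $1/4$.

For the second part, let

$$
S=\{A^\top u:\ \|A^\top u\|_2=1,\ \|u\|\le\sqrt N/(4\Lambda)\}.
$$

If $S$ is nonempty, then $w(S)\le\frac{\sqrt N}{4\Lambda}\mathbb E\|Ag\|_*\le\sqrt N/4$. Apply (F1) with $t=\sqrt N/4$, noting that $\sqrt{N-1}\ge\frac34\sqrt N$. Except with probability $e^{-N/32}<1/4$, every $v\in S$ has $\|\Xi^\top v\|_2\ge\sqrt N/4$.

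For any $u$, either $\|A^\top u\|_2\le4\Lambda\|u\|/\sqrt N$, or $A^\top u/\|A^\top u\|_2\in S$. On the above event, both cases give

$$
\|A^\top u\|_2\le\frac4{\sqrt N}\max\{\|\Xi^\top A^\top u\|_2,\ \Lambda\|u\|\}\le\frac{4\Lambda\sqrt D}N\|u\|_M.\qquad\square
$$

### Proof of Lemma 2

For any fixed $u\in K$,

$$
\tfrac12\operatorname{dist}(y,MU)^2\le F_K(y)\le\tfrac12\|y-Mu\|_2^2+N.
$$

Integrating and using (F2) gives the bounds on $Z(K)$. It also shows that $\pi_K$ has Gaussian tails. The function $F_K$ is convex, being a partial minimum of a jointly convex function. The map $u_K$ is continuous, since the minimizer is unique and $K$ is compact.

*Step 1: separation.* Write $\bar u=c(K)$ and $\alpha=N/D$. There is a linear functional $\varphi$ with $|\varphi(u)|\le\|u\|_M$ for all $u$, and

$$
\varphi(\bar u)-\varphi(u')\ge6\qquad\text{for all }u'\in K'. \tag{8}
$$

The map $u\mapsto(Mu,\sqrt\alpha u)$ embeds $\|\cdot\|_M$ isometrically in the $\ell_2$-sum of $\|\cdot\|_2$ and $\|\cdot\|$. By the Hahn–Banach theorem,

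$$
\varphi(u)=\langle v_1,Mu\rangle+\sqrt\alpha\langle v_2,u\rangle,\qquad\|v_1\|_2^2+\|v_2\|_*^2\le1.
$$

Consequently $\varphi(u_K(y))=\langle v_1,y\rangle+\psi(y)$, where

$$
\psi(y)=\langle v_1,Mu_K(y)-y\rangle+\sqrt\alpha\langle v_2,u_K(y)\rangle.
$$

*Step 2: the nonlinear part $\psi$ is concentrated.* Take $y,y'$, and let $u=u_K(y)$ and $u'=u_K(y')$. Using $(u+u')/2$ as a candidate in (6),

$$
\begin{aligned}
\frac{F_K(y)+F_K(y')}2-F_K\Big(\frac{y+y'}2\Big)
&\ge\frac18\Big(\|(Mu-y)-(Mu'-y')\|_2^2+\alpha\|u-u'\|^2\Big)\\
&\ge\frac18\big(\psi(y)-\psi(y')\big)^2.
\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality.

We now follow an argument of Maurey (1991). Since $2t-t^2/4\le4$ for all real $t$, the functions

$$
f_1=e^{-F_K+2\psi},\qquad f_2=e^{-F_K-2\psi},\qquad f_3=e^{2-F_K}
$$

satisfy the hypothesis of (F4). Hence $\mathbb Ee^{2\psi}\,\mathbb Ee^{-2\psi}\le e^4$ under $\pi_K$. Jensen's inequality gives $\mathbb Ee^{-2(\psi-\mathbb E\psi)}\le e^4$, and so

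$$
\Pr[\psi<\mathbb E\psi-4]\le e^{-4}.
$$

*Step 3: the size decreases.* By (F3), $\langle v_1,y-\mathbb Ey\rangle\ge0$ with probability at least $1/e$. Also $\varphi(\bar u)=\langle v_1,\mathbb Ey\rangle+\mathbb E\psi$. Therefore, with probability at least $e^{-1}-e^{-4}>1/3$,

$$
\varphi(u_K(y))\ge\varphi(\bar u)-4.
$$

For such $y$, (8) implies $\|u_K(y)-u_{K'}(y)\|_M\ge2$. The objective in (6) is 1-strongly convex in $u$ for $\|\cdot\|_M$, so $F_{K'}(y)\ge F_K(y)+2$. For all other $y$, we still have $F_{K'}(y)\ge F_K(y)$. Thus

$$
\frac{Z(K')}{Z(K)}=\mathbb E_{\pi_K}e^{F_K-F_{K'}}\le1-\frac{1-e^{-2}}3<\frac34.\qquad\square
$$

### Proof of Lemma 3

*Cost.* There are at most $N$ primal steps and $25N$ cuts, each using at most three passes. The sketch and $P(\tilde x)$ use another $N+1$.

*Failure.* Suppose (5) holds. In a primal step, $\|u-\bar u\|_M\le6$ implies $\|A^\top(u-\bar u)\|_2\le\delta$, so step 5 does not fail. If $K$ is nonempty after $j$ cuts, Lemma 2 gives $e^{-N}\le(3/4)^je^{6N}$. Hence $j\le7N/\log(4/3)<25N$, so step 6 does not fail. Lemma 1 now bounds the failure probability.

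The rest of the proof does not use (5).

*Return in step 6.* Since $K=\emptyset$ and $U$ is compact, $\max_{u\in U}\min_jL(x_j,u)<\theta$. The function $L$ is concave in $u$, so the weights $\lambda_j$ exist by the minimax theorem. They can be computed from the stored $Ax_j$ and $h(x_j)$. Convexity in $x$ then gives

$$
P\Big(\sum_j\lambda_jx_j\Big)<\theta\le P^*+\tfrac23\Delta.
$$

*Return in step 5.* Consider a primal step, and write $v=\xi+A^\top u$ and $z^+=z-\eta v$. The vector $v$ is a subgradient of $L(\cdot,u)$ at $x$. Since $L(x,u)\ge\theta$ and $L(x^*,u)\le P^*$,

$$
\begin{aligned}
2\eta(\theta-P^*)&\le2\eta\langle v,x-x^*\rangle\\
&=\|z-x^*\|_2^2-\|z^+-x^*\|_2^2+\|x-z^+\|_2^2-\|x-z\|_2^2.
\end{aligned}
$$

By (7) and the test in step 5, $\|x-z^+\|_2\le\frac12\|x-z\|_2+\eta\delta$. The last two terms therefore sum to at most $2\eta^2\delta^2$.

Cuts do not change $z$, so averaging over the $N$ primal steps gives

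$$
\theta-P^*\le\frac{R^2}{2\eta N}+\eta\delta^2=\frac\Delta6+\frac{1728R^2\Lambda^2D}{N^3\Delta}\le\frac\Delta3.
$$

Here we used $N^3\Delta^2\ge102^2R^2\Lambda^2D$. Thus $P(\tilde x)=\theta+\Delta/3\le P^*+\frac23\Delta$. $\square$

### Proof of Proposition 1

Let

$$
\Phi_1(x)=\eta\hat f(x)+\eta\langle A^\top\bar u,x\rangle+\tfrac12\|x-z\|_2^2,
$$

and let $x^\circ$ minimize $\Phi=\Phi_1+\eta r$. Condition (7) asks for a point $x$ and some $e\in\partial\Phi(x)$ with $\|e\|_2\le\frac12\|x-z\|_2$. If $\hat L=0$, one proximal step gives $x=x^\circ$ and $e=0$.

In general, $\Phi_1$ is 1-strongly convex with $\kappa$-Lipschitz gradient. After $j$ steps from $y_0$, FISTA has error at most $2\kappa\|y_0-x^\circ\|_2^2/(j+1)^2$ (Beck and Teboulle 2009). It therefore halves the distance to $x^\circ$ in $\lceil4\sqrt\kappa\rceil$ steps. Starting from $z$ and restarting $\lceil\log_2(16\kappa)\rceil$ times gives a point $y$ with

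$$
\|y-x^\circ\|_2\le\|z-x^\circ\|_2/(16\kappa).
$$

Let $x$ be the proximal gradient step from $y$ with stepsize $1/\kappa$. This step is nonexpansive and fixes $x^\circ$, so $\|x-x^\circ\|_2\le\|y-x^\circ\|_2$. Moreover,

$$
e=\kappa(y-x)+\nabla\Phi_1(x)-\nabla\Phi_1(y)\in\partial\Phi(x).
$$

Finally, $\|e\|_2\le2\kappa\|x-y\|_2\le\frac14\|z-x^\circ\|_2\le\frac12\|x-z\|_2$. $\square$

### Proof of Theorems 1 and 2

We claim that $P(\tilde x_{s-1})-P^*\le\Delta_s$ for all $s$. This holds for $s=1$. If it holds for $s$, then $\|z_s-x^*\|_2\le R_s$, by strong convexity under Option I and by assumption under Option II. Lemma 3 gives the claim for $s+1$.

Let $N_s$ be the sketch size in stage $s$. Under Options I and II respectively,

$$
N_s=O\Big(1+\Big(\frac{\Lambda^2D}{\mu\Delta_s}\Big)^{1/3}\Big),\qquad N_s=O\Big(1+\Big(\frac{\Lambda\sqrt DR}{\Delta_s}\Big)^{2/3}\Big). \tag{9}
$$

A stage needs more than $j$ attempts with probability at most $2^{-j}$. Let $\tau_s$ be the number of passes needed to complete stages $1,\dots,s$. Minkowski's inequality gives

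$$
\mathbb E\tau_s\le(\mathbb E\tau_s^4)^{1/4}=O\Big(\sum_{j\le s}N_j\Big).
$$

Summing (9) over the stages with $\Delta_s>\epsilon$ proves the bounds on the expected number of passes.

Now let $\epsilon_T=\Lambda^2D/(\mu T^3)$ under Option I and $\epsilon_T=\Lambda\sqrt DR/T^{3/2}$ under Option II. If $\Delta_s\ge\epsilon_T$, both options satisfy $\sum_{j\le s}N_j=O(s+T(\epsilon_T/\Delta_s)^{1/3})$. Markov's inequality for the fourth moment yields

$$
\Pr[\tau_s>T]=O\big(s^4/T^4+(\epsilon_T/\Delta_s)^{4/3}\big).
$$

If $s$ is the first stage unfinished after $T$ passes, the error of $\hat x_T$ is at most $\Delta_s$. Therefore

$$
\mathbb EP(\hat x_T)-P^*\le\epsilon_T+\sum_{s:\Delta_s\ge\epsilon_T}\Delta_s\Pr[\tau_s>T]=O\Big(\frac{\Delta_1}{T^4}+\epsilon_T\Big).
$$

The last step uses $\sum_ss^4\Delta_s=O(\Delta_1)$ and $\sum_{s:\Delta_s\ge\epsilon_T}(\epsilon_T/\Delta_s)^{1/3}=O(1)$. $\square$

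### Proof of Theorem 3

We use four further results. All $c_j$ are positive absolute constants.

- **(F5)** (Szarek 1991; see also Wu and Fang 2026, Theorem 4.1.) For a $k\times k$ standard Gaussian matrix and $t\in(0,1]$, we have $\Pr[\sigma_{\min}\le t/\sqrt k]\ge c_1t$.
- **(F6)** (Halko, Martinsson, and Tropp 2011, Proposition A.3.) For a $q\times(q+1)$ standard Gaussian matrix with $q\ge2$, the $q$th singular value satisfies $\Pr[\sigma_q\le t]\le(q+1)t^2$.
- **(F7)** (Wu and Fang 2026, Lemma 5.1; the row-and-column conditioning is the same for rectangular matrices.) Suppose a standard Gaussian matrix is multiplied adaptively, on the right by vectors spanning $V$ and on the left by vectors spanning $W$. Given the queries and answers, its block from $V^\perp$ to $W^\perp$ is standard Gaussian.
- **(F8)** (Kashin 1977.) There is $E\in\mathbb R^{2q\times q}$ with orthonormal columns such that $\|Ey\|_1\ge c_2\sqrt q\|y\|_2$ for all $y$.

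The next lemma extracts an unobserved Gaussian block, following Braverman et al. (2020) and Wu and Fang (2026). Comparing the exponents in (F5) and (F6) then avoids any logarithmic loss.

**Lemma 4.** *Let $\Gamma\in\mathbb R^{q\times(q+1)}$ be standard Gaussian. Suppose an algorithm makes at most $q/4$ products with $\Gamma$ or $\Gamma^\top$, the last being $\Gamma v$ for a unit vector $v$. Then $\Pr[\|\Gamma v\|_2\le t/\sqrt q]\le8t/c_1$ for all $t\in(0,1]$.*

*Proof.* Fix the random seed. Let $V$ and $W_0$ be the spans of the right and left queries. Make further left queries so that their span becomes $W=W_0+\Gamma V$. Then $k=q-\dim W\ge3q/4$. Condition on all the answers, which determine $\|\Gamma v\|_2$.

The space $v^\perp\cap(\Gamma^\top W)^\perp$ is known and has dimension at least $k$. Choose a $k$-dimensional subspace $Y$ of it. For $y\in Y$ we have $\Gamma y\perp W$. Since $\Gamma V\subseteq W$,

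$$
\Gamma y=\Pi_{W^\perp}\Gamma\,\Pi_{V^\perp}y,
$$

where $\Pi$ denotes orthogonal projection. There are two cases.

- If $\Pi_{V^\perp}$ is not injective on $Y$, some unit $y\in Y$ has $\Gamma y=0$.
- Otherwise, by (F7), the block from $\Pi_{V^\perp}Y$ to $W^\perp$ is a $k\times k$ standard Gaussian matrix. Since $\|\Pi_{V^\perp}y\|_2\le\|y\|_2$, some unit $y\in Y$ has $\|\Gamma y\|_2$ at most its smallest singular value.

In either case, (F5) shows that with conditional probability at least $c_1t/2$, there is a unit $y\perp v$ with $\|\Gamma y\|_2\le t/\sqrt q$.

If also $\|\Gamma v\|_2\le t/\sqrt q$, then $\Gamma$ has norm at most $t\sqrt{2/q}$ on the plane spanned by $v$ and $y$. This implies $\sigma_q(\Gamma)\le t\sqrt{2/q}$, which has probability at most $4t^2$ by (F6). Hence

$$
\Pr[\|\Gamma v\|_2\le t/\sqrt q]\cdot c_1t/2\le4t^2.\qquad\square
$$

We now construct the hard problems. Let $q=4(T+2)$, $d=q$ and $n=2q$. Write $\Gamma=[G,-g_0]$, where $G$ is $q\times q$.

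Let $u$ be a unit left singular vector of $G$ for its smallest singular value. Since $g_0$ is independent of $G$, (F5) shows that the event

$$
\mathcal E_1=\{\sigma_{\min}(G)\le1/\sqrt q,\ \ |\langle u,g_0\rangle|\ge1\}
$$

has probability at least $0.3c_1$. Put $c_3=0.1c_1$. On $\mathcal E_1$, taking the inner product with $u$ shows that

$$
\|Gx-g_0\|_2\le\tfrac12\quad\Longrightarrow\quad\|x\|_2\ge\sqrt q/2. \tag{10}
$$

For a large enough absolute constant $C$, the event

$$
\mathcal E_2=\{\|G\|_F\le Cq,\ \ \|G^{-1}g_0\|_2\le C\sqrt q\}
$$

has probability at least $1-c_3$. The first bound follows from Markov's inequality. For the second, $(G^{-1}g_0,1)$ spans the kernel of $\Gamma$, which is a uniformly random line. A coordinate of a uniform unit vector in $\mathbb R^{q+1}$ has absolute value at most $t$ with probability at most $t\sqrt{q+1}$.

Set $\alpha=\Lambda/(C\sqrt q)$ and $\beta=R/(C\sqrt q)$. Let the features be the rows of $\alpha EG$, and let the labels be the entries of $\alpha\beta Eg_0$. The loss is

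$$
f(x)=\frac\alpha n\|E(Gx-\beta g_0)\|_1 .
$$

On $\mathcal E_2$, condition (3) holds, and $f$ vanishes at $\beta G^{-1}g_0$, which has norm at most $R$.

We may assume that the algorithm stops within $T$ passes and returns a point on every input. One product with $\Gamma$ supplies the labels, and one product simulates each pass. Put $x'=\hat x/\beta$, and make a final product with $v=(x',1)/\|(x',1)\|_2$. This uses at most $T+2=q/4$ products.

Fix $t=\min\{1,c_1c_3/8\}$. If $\mathcal E_1$ holds and $\|Gx'-g_0\|_2\le t/2$, then (10) gives $\|\Gamma v\|_2\le t/\sqrt q$. By Lemma 4, this has probability at most $c_3$. So with probability at least $3c_3-c_3-c_3=c_3$, the event $\mathcal E_2$ holds and $\|Gx'-g_0\|_2>t/2$. In that case, (F8) gives

$$
f(\hat x)\ge\frac{\alpha\beta}{2q}\,c_2\sqrt q\,\frac t2=\frac{c_4\Lambda R}{q^{3/2}}. \tag{11}
$$

By averaging, some fixed instance in $\mathcal E_2$ satisfies (11) with probability at least $c_3$ over the algorithm's randomness. With $r=0$ we have $P^*=0$, which proves part 2.

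For part 1, use the same construction with $R=c_4\Lambda/(\mu q^{3/2})$. Then $P^*\le\mu R^2/2$, while (11) gives $P(\hat x)\ge\mu R^2$. The expected error is therefore at least $c_3c_4^2\Lambda^2/(2\mu q^3)$. $\square$
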